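# Sharp Rate Conditions for Debiased Machine Learning with Restricted Generalized Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile and logit regressions are often fit over a restricted linear set of functions. Debiased machine learning of their average effects uses a weighted Riesz representer. The standard theory takes this representer to be bounded and asks that the regression converge faster than $n^{-1/4}$. This paper asks what is needed when only the ingredients of the representer are bounded. We find that the exponent of the required rate depends on the range of the weight. For varying coefficients in a long sequential experiment, with weight in $[1/K,K]$, the sharp rate is $n^{-K/(2K+2)}$. For the median this rate is necessary even when the design and the representer are known. For logit with log odds bounded by $B$ it is sharp with $K=\cosh(B/2)$. The same exponent governs median demand for two goods. Additive regressions without concurvity lose exactly a logarithm with two components, and lose a power with three or more.

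## 1. Introduction

Average effects are often computed from a quantile or logit regression fit over a restricted set of functions. Additivity, varying coefficients, and restrictions from economic theory all help make a high dimensional regression learnable. Such restrictions are seldom exactly true, so the fitted function is best regarded as a projection.

Chernozhukov, Newey, Quintas-Martínez and Syrgkanis (2021), henceforth CNQS, call this projection a generalized regression and show how to debias its average effects automatically. Their correction uses a weighted Riesz representer $\alpha_0$. It is built from the ordinary representer $v_m$, a weight $w_0$, and the linear set $\Gamma$ over which the regression is fit. For nonlinear residuals they assume that $\alpha_0$ is bounded, that the bias is at most quadratic in the regression error, and that this error is $o_p(n^{-1/4})$.

When $\Gamma$ is unrestricted, $\alpha_0=v_m/w_0$, which is bounded under overlap and a lower bound on the weight. Otherwise $\alpha_0$ is a weighted projection of this ratio, and projections need not preserve bounds. We ask how fast the regression must converge when only $v_m$, $w_0$ and $1/w_0$ are bounded.

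The main finding is that the bounds on the weight enter the *exponent* of the minimax rate. Suppose that $1/K\le w_0\le K$, and that the regression and representer are learned with root mean square errors $\epsilon_\gamma$ and $\epsilon_\alpha$. For median regression in a long sequential experiment with fair coin assignments, the minimax error is of order
$$n^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^{1+1/K}.$$
For instance, if the conditional density at the fitted median may vary by a factor of four, then root-$n$ estimation needs $\epsilon_\gamma=O(n^{-1/3})$. The estimator of CNQS attains the minimax rate. We find the same exponent for logit, and for median demand with two goods and uniformly distributed prices.

A second finding concerns additive median regression under the usual condition excluding concurvity. With two components the last term above becomes $\epsilon_\gamma^2\ln(1/\epsilon_\gamma)$. With three or more its exponent is strictly below two, and it can be arbitrarily close to one.

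A third finding is that the target of weighted Riesz regression can be only Hölder continuous in the weight. In the sequential case the sharp exponent is $1/K$.

The closest statistical work is Jin and Syrgkanis (2025). In the framework of Balakrishnan, Kennedy and Wasserman (2023), they obtain the rate $n^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2$ for generalized regressions fit over all square integrable functions. Our results show that this rate does not extend to restricted $\Gamma$. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine black box rates for the partially linear model. Influence functions and debiasing for projection parameters are developed by Ichimura and Newey (2022), van der Laan et al. (2025), and Chen, Cheng and Fang (2026). Maran and Szepesvári (2026) show that a bounded change of measure can greatly enlarge the uniform norm of a least squares projection.

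Our tools come from analysis. Meyers (1963) proved higher integrability for elliptic equations with bounded measurable coefficients. The sharp planar exponent $2K/(K-1)$ is due to Astala (1994) and Leonetti and Nesi (1997). Bonito, DeVore and Nochetto (2013) use higher integrability to study perturbed coefficients. Our martingale bound uses the method of Burkholder (1984), with an elementary function of the kind used in Osękowski (2012); see also Bañuelos and Osękowski (2013). The walk in our lower bound adapts Burkholder's examples and the staircase laminates of Faraco (2003). What we add is the link to estimation and the resulting minimax rates.

Section 2 describes the setting and gives upper bounds and asymptotic theory. Section 3 gives minimax rates. Proofs are in the Appendix.

## 2. Average Effects for Restricted Generalized Regressions

### 2.1 Parameters of Interest

The observations $W_i=(Y_i,X_i)$, $i\le n$, are i.i.d., and $\|\cdot\|$ is the root mean square norm. Let $\Gamma$ be a closed linear subspace of $L^2(X)$, with orthogonal complement $\Gamma^\perp$. For a known residual $\rho(y,a)$, the generalized regression $\gamma_0\in\Gamma$ solves
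$$\mathrm E[\rho(Y,\gamma_0(X))\,b(X)]=0\quad\text{for all }b\in\Gamma. \tag{2.1}$$
Write $\bar\rho(x,a)=\mathrm E[\rho(Y,a)\mid X=x]$. Equation (2.1) says that $\bar\rho(X,\gamma_0(X))$ lies in $\Gamma^\perp$. We do not assume that it is zero. The parameter is $\theta_0=\mathrm E[m(W,\gamma_0)]$, with $m$ linear in its second argument.

**Assumption 1.** There is $v_m$ with $|v_m|\le M$ such that, for all $\gamma\in\Gamma$, $\mathrm E[m(W,\gamma)]=\mathrm E[v_m\gamma]$ and $\|m(W,\gamma)\|\le M\|\gamma\|$.

**Assumption 2.** The residual is nonincreasing in $a$ and $|\rho|\le L$. There is a weight $w_0(X)\in[1/K,K]$, where $K>1$, such that for all $a$,
$$|\bar\rho(X,\gamma_0(X)+a)-\bar\rho(X,\gamma_0(X))+w_0(X)a|\le La^2 .$$

The weight is $-v_\rho$ in the notation of CNQS. Its range can always be centered as above by rescaling $\rho$, so $K^2$ is the ratio of its upper to its lower bound. The solution $\gamma_0$ is unique, because $\bar\rho(X,\cdot)$ is monotone and strictly decreasing at $\gamma_0(X)$.

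We consider three choices of $\Gamma$.

**Example 1 (Sequential Experiment).** Let $X=(Z,S_1,D_1,\dots,S_T,D_T)$, with baseline covariates $Z$, states $S_t$, and treatments $D_t\in\{-1,1\}$. Let $H_t$ collect the variables preceding $D_t$. Take $\Gamma$ to be the square integrable functions
$$a(Z)+\sum_{t=1}^T(D_t-\mathrm E[D_t\mid H_t])\,b_t(H_t).$$
This is a multiperiod version of the varying coefficient set in CNQS. In the *coin design*, $Z$ is uniform on $[0,1]$, the $S_t$ and $D_t$ are fair signs, and all are independent. There we take $m(W,\gamma)=2D_1\gamma(X)$, so that $\theta_0$ is the average effect of the first treatment and $v_m=2D_1$.

**Example 2 (Demand with Symmetric Price Effects).** Let $Y$ be demand for good $G\in\{1,2\}$ at prices $p\in[0,1]^2$ and covariate $Z\in[0,1]$. Suppose $X=(G,p,Z)$ is uniformly distributed. Hotelling's lemma makes demand a gradient in prices. Accordingly, let $\Gamma$ be the square integrable functions $\partial c(p,Z)/\partial p_G$, with $c(\cdot,z)$ in the Sobolev space $H^1$. We take $m(W,\gamma)=\gamma(1,p,Z)$. Then $\theta_0$ is the average area under the demand curve for the first good, and $v_m=2\cdot1(G=1)$.

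**Example 3 (Additive Regression).** Let $\Gamma$ consist of the sums $\sum_{j=1}^Ja_j(X_j)$ of square integrable components. We exclude concurvity by assuming that, for some $0<\kappa<1$ and all such sums,
$$\operatorname{Var}\Big(\sum_ja_j(X_j)\Big)\ge\kappa\sum_j\operatorname{Var}(a_j(X_j)). \tag{2.2}$$
Inequalities of this kind go back to Stone (1985). Discrete $X_j$ give multiway fixed effects.

Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K,L,M$ and, where relevant, on $\kappa$, $J$ and an exponent $\eta$. In particular they do not depend on $T$.

### 2.2 Estimation

For a weight $w(X)\in[1/K,K]$, let $\alpha_w$ minimize $\mathrm E[w\alpha^2-2m(W,\alpha)]$ over $\Gamma$. This is the population version of the weighted Riesz regression of CNQS. It is characterized by
$$\alpha_w\in\Gamma,\qquad w\alpha_w-v_m\in\Gamma^\perp, \tag{2.3}$$
which implies $\|\alpha_w\|\le KM$. The weighted Riesz representer is $\alpha_0=\alpha_{w_0}$.

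Let $\tilde\gamma,\tilde\alpha\in\Gamma$ be learned from separate data, so that they can be treated as fixed. The debiased estimator and its influence function are
$$\hat\theta=\frac1n\sum_{i=1}^n\{m(W_i,\tilde\gamma)+\tilde\alpha(X_i)\rho(Y_i,\tilde\gamma(X_i))\},\qquad \psi_0=m(W,\gamma_0)-\theta_0+\alpha_0\rho(Y,\gamma_0). \tag{2.4}$$

### 2.3 Large Sample Inference

What matters about $\alpha_0$ is how much of its norm can lie on a small set. We measure this by
$$\omega(\epsilon)=\sup\{\|\alpha_0u\|:\ |u|\le1,\ \|u\|\le\epsilon\}.$$
A bounded representer has $\omega(\epsilon)=O(\epsilon)$.

**Theorem 2.1.** *If Assumptions 1 and 2 hold, $\|\tilde\gamma-\gamma_0\|\le\epsilon_\gamma$ and $\|\tilde\alpha-\alpha_0\|\le\epsilon_\alpha$, then*
$$\mathrm E\Big|\hat\theta-\theta_0-\frac1n\sum_i\psi_0(W_i)\Big|\lesssim\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma\,\omega(\epsilon_\gamma)+\frac{\epsilon_\gamma+\epsilon_\alpha+\omega(\sqrt{\epsilon_\gamma})}{\sqrt n}.$$
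*Also, $\|\alpha_w-\alpha_0\|\le K^2\,\omega(\|w-w_0\|)$ for every weight $w(X)\in[1/K,K]$.*

The next result bounds $\omega$ without any further condition on the weight.

**Theorem 2.2.** *Suppose that Assumptions 1 and 2 hold and $0<\epsilon\le1/3$.*

*(i) In Example 1, with any design, $\omega(\epsilon)\lesssim\epsilon^{1/K}$.*

*(ii) In Example 2, $\omega(\epsilon)\lesssim\epsilon^{\eta}$ for each $0<\eta<1/K$.*

*(iii) In Example 3, $\omega(\epsilon)\lesssim\epsilon^{\underline\eta}$ with $\underline\eta=\sqrt{\kappa/J}/(2K)$. If $J=2$, then $\omega(\epsilon)\lesssim\epsilon\ln(1/\epsilon)$.*

Now let $\hat\theta$ be the cross-fitted version of (2.4), with a fixed number of folds of about equal size and learners $\hat\gamma_\ell,\hat\alpha_\ell\in\Gamma$. Let $\hat V$ be the sample variance of its summands.

**Corollary 2.3.** *Suppose that Assumptions 1 and 2 hold and $\omega(\epsilon)\lesssim\epsilon^\eta$ for some $\eta>0$. If $\|\hat\alpha_\ell-\alpha_0\|$, $\sqrt n\|\hat\gamma_\ell-\gamma_0\|\|\hat\alpha_\ell-\alpha_0\|$ and $\sqrt n\|\hat\gamma_\ell-\gamma_0\|^{1+\eta}$ are all $o_p(1)$, then for $V=\mathrm E[\psi_0^2]$,*
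$$\sqrt n(\hat\theta-\theta_0)\overset d\to N(0,V),\qquad\hat V\overset p\to V.$$

**Remark 2.4.** In Theorem 3.2 of CNQS, error in the weight passes linearly into the error of the representer. The proof uses boundedness of $\alpha_0$. Without that assumption, Example 1 has $\|\alpha_w-\alpha_0\|\lesssim\|w-w_0\|^{1/K}$. The Appendix shows that no larger exponent holds uniformly in $T$.

## 3. Minimax Rates

### 3.1 Median Regression

Let $\rho(y,a)=1/2-1(y<a)$, and let the distribution of $X$ be known. The *median model* consists of the conditional distributions of $Y$ for which (2.1) has a solution with $|\gamma_0|\le1$, and for which the conditional density

- lies in $[1/K,K]$ at $\gamma_0(X)$, and
- is 1-Lipschitz within distance $1/(8K)$ of $\gamma_0(X)$.

Assumption 2 then holds with $L=64K^2$, and $w_0$ is the density at $\gamma_0(X)$. Define
$$R_n(\epsilon_\gamma,\epsilon_\alpha)=\sup_{\tilde\gamma,\tilde\alpha\in\Gamma}\ \inf_{\check\theta}\ \sup_{P}\ \mathrm E_P|\check\theta-\theta_0|.$$
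The infimum is over all estimators. The last supremum is over distributions in the model with $\|\gamma_0-\tilde\gamma\|\le\epsilon_\gamma$ and $\|\alpha_0-\tilde\alpha\|\le\epsilon_\alpha$. Throughout this section $n$ is sufficiently large, and
$$n^{-1/2}\le\epsilon_\gamma\le1/3,\qquad0\le\epsilon_\alpha\le1,\qquad e_n=n^{-1/2}+\epsilon_\gamma\epsilon_\alpha.$$

**Theorem 3.1.** *(i) In the coin design with $T\ge(\ln n)^3$,*
$$R_n\asymp e_n+\epsilon_\gamma^{1+1/K}.$$
*(ii) In Example 2, for each $0<\eta<1/K$,*
$$e_n+\epsilon_\gamma^{1+1/K}\lesssim R_n\lesssim e_n+\epsilon_\gamma^{1+\eta}.$$

In case (i), root-$n$ estimation is possible if and only if $\epsilon_\gamma\epsilon_\alpha=O(n^{-1/2})$ and $\epsilon_\gamma=O(n^{-K/(2K+2)})$. The value $\epsilon_\alpha=0$ is allowed. Thus a known design, a known representer, and a regression rate faster than $n^{-1/4}$ are not enough.

Some growth of $T$ is needed. Given $Z$, each cell of the coin design has probability $4^{-T}$ and $\mathrm E[\alpha_0^2\mid Z]\le4K^2$, so $|\alpha_0|\le2^{T+1}K$. Example 2 shows that the same exponent occurs for a fixed, low dimensional design. There our bounds differ by an arbitrarily small power.

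For Example 3, let $\bar R_n$ be the supremum of $R_n$ over designs satisfying (2.2) and functionals $m(W,\gamma)=v_m(X)\gamma(X)$ with $|v_m|\le1$. Put
$$r=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad\bar\eta=\frac{\ln(1/r)}{\ln(1/r)+\ln(J-1)}.$$

**Theorem 3.2.** *If $J=2$, then $\bar R_n\asymp e_n+\epsilon_\gamma^2\ln(1/\epsilon_\gamma)$. If $J\ge3$, then*
$$e_n+\epsilon_\gamma^{1+\bar\eta}\lesssim\bar R_n\lesssim e_n+\epsilon_\gamma^{1+\underline\eta}.$$

For $J\ge3$ we have $\bar\eta<1$, so the $n^{-1/4}$ rule fails by a power for every $\kappa<1$. We have not found the exact exponent in this case. For fixed $J$ and $K$, both $\underline\eta$ and $\bar\eta$ are of order $\sqrt\kappa$ as $\kappa\to0$. For small $\kappa$, therefore, no correction improves much on the plug-in error $\epsilon_\gamma$.

The loss requires rare values of different regressors to occur together, as they can with fixed effects in matched data. If each pair $(X_j,X_k)$ has a bounded density relative to the product of its marginals, conditioning on $X_j$ maps $L^2(X_k)$ into $L^\infty$. The normal equations (2.3) then make $\alpha_0$ bounded.

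### 3.2 Logit Regression

Let $Y\in\{0,1\}$, let $\Lambda$ be the logistic CDF, and suppose that $|\gamma_0|\le B$ for some $B>0$. Set
$$K=\cosh(B/2),\qquad\rho(y,a)=4K\{y-\Lambda(a)\}.$$
Then Assumption 2 holds with $w_0=K/\cosh^2(\gamma_0/2)$. In the coin design, $\theta_0$ is an average difference in log odds, as in the application of CNQS.

With a known design $\gamma_0$ determines $\alpha_0$, so we drop $\tilde\alpha$. Define $R_n^{\rm logit}(\epsilon_\gamma)$ as above, over all conditional distributions with $|\gamma_0|\le B$ and $\|\gamma_0-\tilde\gamma\|\le\epsilon_\gamma$.

**Theorem 3.3.** *In the coin design with $T\ge(\ln n)^3$,*
$$R_n^{\rm logit}\asymp n^{-1/2}+\epsilon_\gamma^{\,1+1/\cosh(B/2)}.$$

If fitted probabilities lie in $[0.1,0.9]$, the required regression rate is $n^{-5/16}$. If they lie in $[0.01,0.99]$, it is about $n^{-0.417}$.

**Remark 3.4.** In each theorem, the lower bound for the last term uses only $\exp(Cn\epsilon_\gamma^2)$ distributions. It therefore holds when the truth is known to be on a list of that size. In the coin design, a list of $\exp(n^a)$ candidates can rule out root-$n$ estimation whenever $a>1/(K+1)$.

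**Remark 3.5.** All but one of those distributions are correctly specified, meaning that $\bar\rho(X,\gamma_0(X))=0$. If correct specification were known, the debiasing function would not have to lie in $\Gamma$, and the bounded function $v_m/w_0$ would give a quadratic bias. The loss is the price of allowing misspecification too small to detect.

## Appendix A: Proofs

**Proof of Theorem 2.1.** Let $\delta=\tilde\gamma-\gamma_0$, $u=\min(|\delta|,1)$ and $e=\bar\rho(X,\tilde\gamma)-\bar\rho(X,\gamma_0)$. Assumption 2 gives $|e|\le Cu$ and $|e+w_0\delta|\le C|\delta|u$. The quantity to be bounded is the sample average of
$$m(W,\delta)+(\tilde\alpha-\alpha_0)\rho(Y,\tilde\gamma)+\alpha_0\{\rho(Y,\tilde\gamma)-\rho(Y,\gamma_0)\}. \tag{A.1}$$
By (2.1) and (2.3), the mean of (A.1) is $\mathrm E[(\tilde\alpha-\alpha_0)e]+\mathrm E[\alpha_0(e+w_0\delta)]$. By Cauchy–Schwarz its absolute value is at most $C\epsilon_\gamma\{\epsilon_\alpha+\omega(\epsilon_\gamma)\}$.

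Monotonicity gives $\mathrm E[\{\rho(Y,\tilde\gamma)-\rho(Y,\gamma_0)\}^2\mid X]\le2L|e|\le Cu$. Since $\|\sqrt u\|\le\sqrt{\epsilon_\gamma}$, the norm of (A.1) is at most $C\{\epsilon_\gamma+\epsilon_\alpha+\omega(\sqrt{\epsilon_\gamma})\}$. This proves the first claim.

By (2.3), $w(\alpha_w-\alpha_0)+(w-w_0)\alpha_0\in\Gamma^\perp$. Taking the inner product with $\alpha_w-\alpha_0$ gives $\|\alpha_w-\alpha_0\|\le K\|(w-w_0)\alpha_0\|$. The second claim follows because $|w-w_0|\le K$. ∎

**Proof of Theorem 2.2.** Write $\sigma_0=w_0\alpha_0-v_m\in\Gamma^\perp$.

(i) Reveal $Z,S_1,D_1,\dots$ one at a time, and form the martingales of conditional expectations. Since $D_t$ is binary, $\Gamma$ consists of the functions whose martingale does not move when a state is revealed. Hence $\Gamma^\perp$ consists of those whose martingale is zero given $Z$ and does not move when a treatment is revealed. For $t>0$ let
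$$U_t(x,y)=(xy+t^2-t|x+y|)\,1\{\max(|x|,|y|)>t\}.$$
This function is symmetric. It is plainly concave in $x$ when $|y|>t$. When $|y|\le t$ it equals $-(t-y)(x-t)_+-(t+y)(-x-t)_+$, which is also concave in $x$. Moreover $U_t(x,0)\le0$. At each step at most one of the martingales of $\alpha_0$ and $\sigma_0$ moves, so Jensen's inequality gives $\mathrm E[U_t(\alpha_0,\sigma_0)]\le0$.

Let $Q=\max(|\alpha_0|,|\sigma_0|)$. Let $Q'$ be the other coordinate multiplied by the sign of one attaining the maximum. Then $U_t(\alpha_0,\sigma_0)=(Q-t)_+(Q'-t)$. When $Q\ge M$, the relation $\sigma_0=w_0\alpha_0-v_m$ gives $Q'\ge Q/K-M$, whichever coordinate is larger. Put $\phi(t)=\mathrm E(Q-t)_+^2$, so that $\phi'(t)=-2\mathrm E(Q-t)_+$. For $t\ge M$ we obtain
$$0\ge \mathrm E[(Q-t)_+(Q-KM-Kt)]=\phi(t)+\tfrac12\{(K-1)t+KM\}\phi'(t).$$
Thus $\phi(t)\{(K-1)t+KM\}^{2/(K-1)}$ is nonincreasing on $[M,\infty)$. Since $\phi(M)\le\|\alpha_0\|^2+\|\sigma_0\|^2\le C$,
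$$\omega(\epsilon)\le t\epsilon+\sqrt{\phi(t)}\le t\epsilon+Ct^{-1/(K-1)}.$$
Take $t=M\epsilon^{-(K-1)/K}$.

(ii) Let $\mathcal S$ be the Beurling transform. It is bounded on $L^q(\mathbb C)$ for $1<q<\infty$, is an isometry on $L^2$, and maps $\bar\partial F$ to $\partial F$ for compactly supported $F\in H^1$. We use the following result of Astala, Iwaniec and Saksman (2001); see also Astala, Iwaniec and Martin (2009, Chapter 14).

*If $|\mu|\le k<1$ and $2\le q<1+1/k$, then $I-\mu\mathcal S$ is invertible on $L^q(\mathbb C)$, with the norm of its inverse bounded in terms of $k$ and $q$.*

Take $k=(K-1)/(K+1)$ and $q=2/(1-\eta)$, so that $q<1+1/k$. For almost every $z$, regard $\alpha_0$ and $\sigma_0$ as vector fields $a=\nabla c$ and $s$ on the square. The field $s$ is orthogonal to all gradients. In particular it is orthogonal to $a$, so both have $L^2$ norm at most $C$.

Extend $c$ and $s$ to the plane by repeated reflection, changing the sign of the normal component of $s$. The extended $s$ is divergence free, so $s=(\partial_2\xi,-\partial_1\xi)$ for some $\xi\in H^1_{\rm loc}$. For $f=c+i\xi$ we have $2|\bar\partial f|=|a-s|$ and $2|\partial f|=|a+s|$. Since $|1-w_0|\le k(1+w_0)$, each component satisfies $|a_j-s_j|\le k|a_j+s_j|+2M$. Hence $|\bar\partial f|\le k|\partial f|+2M$.

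Fix a smooth cutoff $0\le\zeta\le1$ that equals one on the square and is supported in a disc. Center $f$ on that disc, where its $L^q$ norm is then at most $C$ by the Sobolev–Poincaré inequality. For $F=\zeta f$ we can write $\bar\partial F=\mu\,\partial F+h$, with $\mu$ and $h$ supported in the disc, $|\mu|\le k$, and $|h|\le C(1+|f|)$.

The $L^q$ solution of $(I-\mu\mathcal S)\varphi=h$ has compact support, so it lies in $L^2$. The $L^2$ solution is unique because $k<1$, so $\varphi=\bar\partial F$. Therefore $\|\nabla F\|_q\le C$. Integrating over $z$ gives $\mathrm E|\alpha_0|^q\le C$, and Hölder's inequality gives $\omega(\epsilon)\le C\epsilon^{1-2/q}=C\epsilon^\eta$.

(iii) Work under the probability measure with density $w_0/\mathrm E[w_0]$. Norms change by at most a factor $K$, and (2.2) holds with $\kappa'=\kappa/K^2$. Under this measure $\alpha_0$ is the projection of the bounded function $h=v_m/w_0$ on $\Gamma$. We may center $h$. Let $E_j$ denote conditional expectation given $X_j$, and let $\bar E=J^{-1}\sum_jE_j$.

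For $f=\sum_ja_j$ with centered components,
$$\|f\|^2=\sum_j\langle E_jf,a_j\rangle\le\Big(\sum_j\|E_jf\|^2\Big)^{1/2}\|f\|/\sqrt{\kappa'}.$$
So the spectrum of $\bar E$ on $\Gamma$ lies in $[\lambda,1]$, where $\lambda=\kappa'/J$. Also $\bar E$ vanishes on the orthogonal complement of $\Gamma$ and is a contraction on $L^\infty$.

Following an idea of Demko, Moss and Smith (1984), use the Chebyshev polynomial $T_k$ to define
$$q_k(z)=T_k\Big(\frac{1+\lambda-2z}{1-\lambda}\Big)\Big/T_k\Big(\frac{1+\lambda}{1-\lambda}\Big).$$
Then $q_k(0)=1$. For $x\ge1$ we have $\frac12(x+\sqrt{x^2-1})^k\le T_k(x)\le(2x)^k$. This gives $|q_k|\le2e^{-2k\sqrt\lambda}$ on $[\lambda,1]$ and $q_k(-1)\le2\cdot6^k$. The roots of $q_k$ are positive, so $q_k(-1)$ is the sum of its absolute coefficients. In the decomposition
$$\alpha_0=\{h-q_k(\bar E)h\}+q_k(\bar E)\alpha_0,$$
the first term is thus bounded by $C6^k$, and the second has norm at most $Ce^{-2k\sqrt\lambda}$. Hence $\omega(\epsilon)\lesssim6^k\epsilon+e^{-2k\sqrt\lambda}$. The choice $k=\lceil\ln(1/\epsilon)/4\rceil$ gives $\omega(\epsilon)\lesssim\epsilon^{\sqrt\lambda/2}$.

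When $J=2$, write $\alpha_0=a_1+a_2$ with centered components, whose norms are at most $C$. The normal equations give $a_1=E_1(I-E_2)h+E_1E_2a_1$. By (2.2), the maximal correlation of $X_1$ and $X_2$ is at most $1-\kappa'$. Iterating $k$ times writes $a_1$ as a function bounded by $Ck$ plus one of norm at most $C(1-\kappa')^{2k}$. The same holds for $a_2$. Take $k=\lceil\ln(1/\epsilon)/\kappa'\rceil$. ∎

**Proof of Corollary 2.3.** Apply Theorem 2.1 to each fold, conditionally on the others. Markov's inequality gives $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\psi_0(W_i)+o_p(1)$, and the central limit theorem applies. The bound on the norm of (A.1) shows that its sample second moment is $o_p(1)$. The law of large numbers then gives $\hat V\overset p\to V$. ∎

The lower bounds use three lemmas. The first is Le Cam's mixture method.

**Lemma A.1.** *Suppose that $\theta_0$ has the same value under $P_1,\dots,P_N$, at distance $d$ from its value under $P_0$. Suppose that under $P_0$ the ratios $dP_i/dP_0$ are uncorrelated, with variances at most $v$. If $N\ge e^{nv}-1$, every estimator has mean absolute error at least $d/4$ under one of these distributions.*

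*Proof.* The chi-square divergence of $N^{-1}\sum_{i\ge1}P_i^n$ from $P_0^n$ is at most $\{(1+v)^n-1\}/N\le1$. Their total variation distance is then at most $1/2$, so the two risks sum to at least $d/2$. ∎

From now on $X=(X',Z)$, where $Z$ is uniform on $[0,1]$ and independent of $X'$, and $v_m$ depends only on $X'$. Let $\chi_1,\chi_2,\dots$ be the binary digits of $Z$, coded as signs. Write $\epsilon=\epsilon_\gamma$.

The second lemma reduces the problem to finding $\Delta\in\Gamma$ and $\sigma\in\Gamma^\perp$ that satisfy $\sigma=w\Delta$ outside a small set.

**Lemma A.2.** *Let $\Delta,\sigma,g,w$ and an event $A$ be determined by $X'$. Suppose that*

*(a) $\Delta\in\Gamma$, $\sigma\in\Gamma^\perp$, and $\chi_ig\in\Gamma$ for all $i$;*

*(b) $|\Delta|,|\sigma|,|g|\le C$ and $\|\Delta\|,\|g\|\le C\epsilon$;*

*(c) off $A$, $\sigma=w\Delta$ and $w\in[1/K,K]$, while on $A$, $w=|g|=1$.*

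*Then $R_n(\epsilon,0)\gtrsim|\mathrm E[v_m\Delta]|$.*

*Proof.* Let $u=w\Delta-\sigma$, which vanishes off $A$. Choose a small constant $h>0$, and a smooth $\Psi$ equal to $-1$ on $(-\infty,h/2]$ and to $1$ on $[h,\infty)$. Then choose a smaller constant $\tau>0$. For $s\in\{-1,0,1\}$ and $y\in I=[-1/(4K),1/(4K)]$, put
$$F_s(y\mid X)=\tfrac12+wy+\tau u\Psi(y)-sg\,(wh+\tau u).$$
For small enough constants, the derivative is positive and 1-Lipschitz on $I$, and the values lie in $[1/8,7/8]$. We can also ensure that $|\tau\Delta|\le h/2$ and that $h$ and $|hg|$ are below $1/(8K)$. Complete $F_s$ to a CDF by spreading each remaining tail mass uniformly over the unit interval adjacent to $I$.

Let $P_0$ use $s=0$ and let $P_i$ use $s=\chi_i$. By (c),
$$F_{\chi_i}(h\chi_ig\mid X)=\tfrac12,\qquad F_0(\tau\Delta\mid X)=\tfrac12+\tau\sigma.$$
By (a), $\gamma_0=h\chi_ig$ under $P_i$ and $\gamma_0=\tau\Delta$ under $P_0$. In every case the density at $\gamma_0$ is $w$, so $\alpha_0=\alpha_w$. By (b), $\|\gamma_0\|\le\epsilon$ for small $h$. All these distributions are therefore admissible for $\tilde\gamma=0$, $\tilde\alpha=\alpha_w$ and $\epsilon_\alpha=0$.

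The parameter is zero under $P_i$ and $\tau\mathrm E[v_m\Delta]$ under $P_0$. Finally, $dP_i/dP_0=1+\chi_i\xi(Y,X')$ with $|\xi|\le C|g|$. Under $P_0$, $Z$ is independent of $(Y,X')$. Lemma A.1 thus applies with $v=C\epsilon^2$. ∎

For the third lemma, let $\pi=2^{-\ell}$, where $\ell$ is the least integer with $2^\ell\ge\ln(1/\epsilon)$. Then $\pi\le1/2$. Let $k$ be the least integer with $(1-\pi)^k\le\epsilon$. Put $t_i=(1-\pi)^{k-i}$ and $K_i=K^{1-t_i}$.

**Lemma A.3.** *There is a random walk in $[-1,1]^2$, started at $(x_0,0)$ with $x_0\gtrsim\epsilon^{1+1/K}$, of the following kind. Each of its $k$ rounds consists of a horizontal and then a vertical move. Each move has mean zero and two outcomes, one of which has probability $\pi$ and stops the walk. Let $(\Delta,\sigma)$ be the final position and $A$ the event that the walk is never stopped. Then*

*(a) $\Pr(A)\le\epsilon^2$ and $\|\Delta\|\le C\epsilon$;*

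*(b) if the walk stops in round $i$, then $|\sigma|\le t_i$, and $\sigma$ equals $K_i\Delta$ or $\Delta/K_i$;*

*(c) on $A$, $(\Delta,\sigma)$ is constant, with $\Delta\ge0\ge\sigma$ and $\Delta-\sigma=1$.*

*Proof.* Starting from $z_0=0$, define
$$x_i=\frac{x_{i-1}+\pi z_{i-1}/K_i}{1-\pi},\qquad z_i=\frac{z_{i-1}+\pi x_i/K_i}{1-\pi},\qquad s_i=x_i+z_i.$$
Choose $x_0>0$ so that $s_k=1$. Round $i$ begins at $(x_{i-1},-z_{i-1})$. The horizontal move stops at $(-z_{i-1}/K_i,-z_{i-1})$ or continues to $(x_i,-z_{i-1})$. The vertical move stops at $(x_i,x_i/K_i)$ or continues to $(x_i,-z_i)$. The recursions say that both moves have mean zero, and (c) is immediate.

We have $(1-\pi)s_i=s_{i-1}+\pi(z_{i-1}+x_i)/K_i$ and $s_{i-1}\le z_{i-1}+x_i\le s_{i-1}/(1-\pi)$. Convexity gives $1/K_i\le1/K+t_i$. Therefore
$$1+\frac\pi K\le\frac{(1-\pi)s_i}{s_{i-1}}\le\exp\Big(\frac\pi K+\pi t_i+2\pi^2\Big). \tag{A.2}$$
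Now $\sum_i\pi t_i\le1$, $\pi k\le\ln(1/\epsilon)+\pi$, $\pi^2k\le2$, and $(1-\pi)^k\ge\epsilon/2$. The upper bound in (A.2) thus gives $x_0\ge e^{-6}\epsilon^{1+1/K}/2$.

The lower bound in (A.2) gives $s_i\le t_i(1+\pi/K)^{i-k}$. All coordinates in round $i$ are at most $s_i$ in absolute value, which proves (b). The probability of stopping in round $i$ is at most $2\pi(1-\pi)^{2i-2}\le8\pi\epsilon^2/t_i^2$, and $\Pr(A)=(1-\pi)^{2k}\le\epsilon^2$. Hence
$$\|\Delta\|^2\le\epsilon^2+8\pi\epsilon^2\sum_{j\ge0}(1+\pi/K)^{-2j}\le C\epsilon^2.\qquad∎$$

**Proof of Theorem 3.1.** The upper bounds follow from Theorems 2.1 and 2.2, since $\|\psi_0\|\le C$.

*The term $e_n$.* Let $\mathcal E$ be $\{D_1=1\}$ in (i) and $\{G=1\}$ in (ii). Then $\Gamma$ contains every bounded function of $(1_{\mathcal E},Z)$, $v_m$ is a function of $1_{\mathcal E}$, and $\mathrm E[v_m1_{\mathcal E}]=1$. On $I$ put
$$F_s(y\mid X)=\tfrac12+y+1_{\mathcal E}\{say-b(s+a)\},$$
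and complete the tails as in Lemma A.2.

The choice $s=\chi_i$ gives $\gamma_0=b\chi_i1_{\mathcal E}$, $\alpha_0=v_m/(1+a\chi_i1_{\mathcal E})$ and $\theta_0=0$. The choice $s=0$ gives $\gamma_0=ab1_{\mathcal E}$, $\alpha_0=v_m$ and $\theta_0=ab$. Take $a=\tau\epsilon_\alpha$ and $b=\tau\epsilon_\gamma$ for a small constant $\tau$. These distributions are admissible for $\tilde\gamma=0$ and $\tilde\alpha=v_m$. Their likelihood ratios have the form $1+\chi_i\xi(Y,X')$ with $\xi$ bounded. Lemma A.1 gives $R_n\gtrsim\epsilon_\gamma\epsilon_\alpha$.

Next take $a=0$ and $b=\tau n^{-1/2}$, and compare $s=0$ with $s=1$. The likelihood ratio has variance at most $Cb^2$, and the parameters differ by $b$. Lemma A.1 with $N=1$ gives $R_n\gtrsim n^{-1/2}$.

*The last term in (i).* When $D_1=-1$, set $\Delta=\sigma=0$. When $D_1=1$, run the walk from period 2 onward, giving each move a block of $\ell$ periods. A horizontal move stops the walk if all treatments in its block equal one. A vertical move stops it if all states in its block equal one. Let $A$ be the event that $D_1=1$ and the walk is never stopped.

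Since $k=O(\ln^2n)$ and $\ell=O(\ln\ln n)$, the walk ends before period $T-1$ for large $n$. The martingale of $\Delta$ moves only at treatments. That of $\sigma$ starts at zero and moves only at states. Hence $\Delta\in\Gamma$ and $\sigma\in\Gamma^\perp$, and $\mathrm E[v_m\Delta]=x_0$. Let $w=\sigma/\Delta$ at points off $A$ with $\Delta\ne0$, and $w=1$ elsewhere. Lemma A.2 applies with $g=D_T1_A$.

*The last term in (ii).* We realize the walk by the standard construction of laminates. Start with $c=x_0p_1$ and $\xi=0$, with the whole square as the only active rectangle. On every active or stopped rectangle we maintain $\nabla c=(x,0)$ and $\nabla\xi=(0,y)$, where $(x,y)$ is the position of the walk.

For a horizontal move, add $\zeta(p_2)s(p_1)$ to $c$ on each active rectangle. Here $s$ is a sawtooth vanishing at both ends. Its slopes are the two increments of the move, in proportions $\pi$ and $1-\pi$. The Lipschitz cutoff $\zeta\in[0,1]$ vanishes at the top and bottom of the rectangle and equals one outside two thin strips. Make the teeth fine enough that $|\zeta's|\le1$. Discard the strips and never modify them again. The remainder splits into finitely many stopped and active rectangles.

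For a vertical move do the same to $\xi$, with $p_1$ and $p_2$ exchanged. Choose the strips so that the total discarded area is at most $\epsilon^2$. At the end, set
$$\Delta(j,p)=\partial_jc,\qquad\sigma(1,p)=\partial_2\xi,\qquad\sigma(2,p)=-\partial_1\xi.$$
These functions are bounded by one. Both $\xi$ and $c-x_0p_1$ vanish on the boundary of the square, so $\sigma\in\Gamma^\perp$ and $\mathrm E[v_m\Delta]=x_0$.

Let $A$ be the event that $p$ lies in a discarded or still active rectangle. Each outcome of the walk occupies an area no larger than its probability, so $\Pr(A)\le2\epsilon^2$ and $\|\Delta\|\le C\epsilon$. Off $A$, both $\Delta(2,p)$ and $\sigma(2,p)$ vanish, and $w$ can be defined as in (i).

To obtain $g$, use Vitali's theorem to fill these rectangles, up to a null set, with disjoint $\ell_1$ balls of centers $p^{(i)}$ and radii $r_i$. Let $g(j,p)=\partial_j\sum_i(r_i-|p-p^{(i)}|_1)_+$. Then $|g|=1_A$ almost surely and $\chi_ig\in\Gamma$, so Lemma A.2 applies. ∎

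**Proof of Theorem 3.2.** The upper bounds follow from Theorems 2.1 and 2.2. The term $e_n$ is obtained as in the previous proof, with $X_1=Z$, the other components constant, $v_m=1$, and $\mathcal E$ the whole space.

For the last term let $d=J-1$ and $\vartheta=r^2/d^2$. Let $k$ be the least integer with $\vartheta^k\le\epsilon^2$. Let $X'\in\{0,\dots,k\}^J$ take the following values:

- for $1\le i\le k$ and $j\le J$, the point $Q_{ij}$ with coordinate $j$ equal to $i$ and all others equal to $i-1$, with probability $\mu\vartheta^i$;
- the point $A=(k,\dots,k)$, with probability $d\mu\vartheta^{k+1}$;
- the origin, with the remaining probability $p_0$.

Choose $\mu>0$, independently of $k$, small enough that $p_0\ge(1+r^2)/(1+r)^2$.

We first check (2.2). Normalize $a_j(0)=0$, and put $\mathbf a_i=(a_1(i),\dots,a_J(i))'$ and $S^2=\sum_{i=1}^k\mu\vartheta^i|\mathbf a_i|^2$. Then
$$\sum_j\operatorname{Var}(a_j)\le(1+d\vartheta)S^2\le(1+r^2)S^2.$$
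The values of $f=\sum_ja_j$ at $Q_{i1},\dots,Q_{iJ}$ form the vector $\mathbf a_i+(\mathbf 1\mathbf 1'-I)\mathbf a_{i-1}$. The matrix has norm $d$, so $\|f\|\ge(1-d\sqrt\vartheta)S=(1-r)S$. Because $f$ vanishes at the origin, $\operatorname{Var}(f)\ge p_0\|f\|^2$. This gives (2.2) with constant $(1-r)^2/(1+r)^2=\kappa$.

Now append $Z$ to the first component. The function $a_1(X_1',Z)-\mathrm E[a_1\mid X'_1]$ is orthogonal to every function of $X'$, so (2.2) is preserved.

Define $\sigma$ to be $1$ at $A$, $s_i=(-d\vartheta)^{k+1-i}$ at $Q_{ij}$, and $s_0=\mu(-d\vartheta)^{k+1}/p_0$ at the origin. Direct substitution gives $\mathrm E[\sigma1(X_j'=i)]=0$ for all $i$ and $j$, so $\sigma\in\Gamma^\perp$. Also $\sigma$ is bounded, and $\|\sigma\|^2\le C\vartheta^{k+1}$ because $d^2\vartheta<1$.

Put $\Delta=s_0+\sum_ja(X_j')$, where $a(0)=0$ and $a(i)=s_i-s_0-d\,a(i-1)$. Then $\Delta\in\Gamma$ and $\Delta=\sigma$ off $A$. Since $\mathrm E[\sigma\Delta]=0$, the value of $\Delta$ at $A$ is $-\mathrm E[\sigma^21_{A^c}]/\Pr(A)$, which is bounded. Hence $\|\Delta\|\le C\epsilon$.

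Apply Lemma A.2 with $w=1$, $g=1(X_1'=k)$ and $v_m=\operatorname{sign}(\sigma)1_{A^c}$. It gives
$$\bar R_n\gtrsim\mathrm E[|\sigma|1_{A^c}]\ge J\mu\vartheta^{k+1}\sum_{i=1}^kd^{\,i}\gtrsim\epsilon^2\sum_{i=1}^kd^{\,i}.$$
Here $k\ge\ln(1/\epsilon)/\ln(d/r)$. The bound is therefore at least a constant times $\epsilon^2\ln(1/\epsilon)$ if $d=1$, and a constant times $\epsilon^{1+\bar\eta}$ if $d\ge2$. ∎

**Proof of Theorem 3.3.** For the upper bound use (2.4) with $\tilde\alpha=\alpha_{\tilde w}$, where $\tilde w=\max\{4K\Lambda'(\tilde\gamma),1/K\}$. This is feasible because the design is known. Since $\|\tilde w-w_0\|\le C\epsilon$, Theorems 2.1 and 2.2 give $\|\tilde\alpha-\alpha_0\|\lesssim\epsilon^{1/K}$, and then the stated risk bound.

For the lower bound, the term $n^{-1/2}$ follows from Lemma A.1 by comparing the log odds $0$ and $\tau n^{-1/2}D_1$, for a small constant $\tau$.

For the other term, take $\Delta,\sigma,A$ from the proof of Theorem 3.1(i). Let $\mu(a)=2K\tanh(a/2)$, with inverse $\nu$, and put $b=\mu(B)$. Describe a distribution by $\bar y(X)=4K\{\Pr(Y=1\mid X)-1/2\}$, so that $\bar\rho(X,a)=\bar y(X)-\mu(a)$. The function $\nu$ is odd, and $\nu'$ increases from $1/K$ to $K$ on $[0,b]$. Let $C_1$ be a Lipschitz constant of $\ln\nu'$ on $[-b,b]$.

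Fix a small $h>0$ and put $\beta=\{3\mu(h)-\mu(3h)\}/4$, which is positive by strict concavity. Choose $\tau$ so that $\mu(\tau\Delta)-\tau\sigma=\beta$ on $A$. For small $h$, Lemma A.3(c) shows that a solution exists in $[\beta/K,K\beta]$. We may thus assume that $3h\le B$ and $\tau\le\min\{B,b,(\ln K)/(2C_1)\}$.

Suppose the walk stops in round $i$ with $y=\tau\sigma\ne0$. The ratio $\{\nu(q+y)+\nu(-q+y)\}/(2y)$ is the average of $\nu'$ over $[q-|y|,q+|y|]$. Because $2C_1|y|\le t_i\ln K$, this average is at most $1/K_i$ at $q=0$ and at least $K_i$ at $q=b-|y|$. By Lemma A.3(b) and continuity, some $q\in[0,b-|y|]$ satisfies
$$\tfrac12\{\nu(q+\tau\sigma)+\nu(-q+\tau\sigma)\}=\tau\Delta. \tag{A.3}$$
At the other points off $A$ we have $\Delta=\sigma=0$, and we take $q=0$.

Let $\mathcal E_i=\{(D_{T-1},D_T)=(\chi_{2i-1},\chi_{2i})\}$. Define distributions and candidate regressions as follows.

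| | $\bar y$ off $A$ | $\gamma$ off $A$ | $\bar y$ on $A$ | $\gamma$ on $A$ |
|---|---|---|---|---|
| $P_0$ | $qD_T$ | $\nu(qD_T+\tau\sigma)$ | $\beta$ | $\tau\Delta$ |
| $P_i$ | $qD_T$ | $D_T\nu(q)$ | $\mu(\gamma)$ | $h-4h1_{\mathcal E_i}$ |

Under $P_0$, (A.3) shows that $\gamma-\tau\Delta$ is $D_T$ times a function of $H_T$, so $\gamma\in\Gamma$. Also $\bar y-\mu(\gamma)=-\tau\sigma\in\Gamma^\perp$. Under $P_i$, $\gamma$ depends on the last two periods only through their treatments, and has mean zero given the earlier periods. So $\gamma\in\Gamma$, and here $\bar y=\mu(\gamma)$. In every case $\gamma_0=\gamma$ and $|\gamma_0|\le B$. The parameter is $\tau x_0$ under $P_0$ and zero under $P_i$.

Take $\tilde\gamma=D_T\nu(q)1_{A^c}$. Then $|\gamma_0-\tilde\gamma|$ is at most $K^2\tau|\Delta|$ under $P_0$ and at most $3h1_A$ under $P_i$. Its norm is at most $\epsilon$ for small $h$.

The ratios $dP_i/dP_0$ are bounded and equal one off $A$. Under $P_0$, given $(Y,X')$, they are independent with mean one, by the definition of $\beta$. Lemma A.1 with $v=C\epsilon^2$ gives $R_n^{\rm logit}\ge\tau x_0/4\gtrsim\epsilon^{1+1/K}$. ∎

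**Proof of Remark 2.4.** In the construction for Theorem 3.1(i), $w\Delta-\sigma=1_A$. By (2.3), $\mathrm E[\alpha_w1_A]=\mathrm E[v_m\Delta]=x_0$, so $\|\alpha_w1_A\|\gtrsim\epsilon^{1/K}$. By symmetry $\alpha_w$ does not depend on $D_T$, so $b=D_T1_A\alpha_w\in\Gamma$.

Let $w'=w+(1-1/K)D_T1_A$. This weight lies in $[1/K,K]$ and $\|w'-w\|\le\epsilon$. Applying (2.3) to both weights gives $\mathrm E[w'(\alpha_w-\alpha_{w'})b]=(1-1/K)\|b\|^2$. Hence $\|\alpha_{w'}-\alpha_w\|\gtrsim\|b\|\gtrsim\epsilon^{1/K}$. ∎
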